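\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}
{\LARGE\bf Sharp Order Bounds in Robust Strictly Positive Real Synthesis for Multidimensional Polynomial Segments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract} Let $a$ and $b$ be real polynomials in $d$ variables, of degree at most $n$ in each, whose convex combinations have no zero in the open polydisk of radius $1+\eps$, $0<\eps\le1$. For $d=1$, a theorem of Yu and Wang gives a polynomial $c$ of degree at most $n$ that makes $c/a$ and $c/b$ strictly positive real. For $d\ge2$ and $n\ge10$ we determine, up to absolute constants, what is needed in the worst case: degree $n+1/\eps$ if $c$ is a polynomial, and order $n\log^2(2+1/(n\eps))$ if $c$ is a stable rational function. We also give a marginally stable segment of bidegree $(2,3)$ that has no common positive real numerator, polynomial or rational.

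\head{Keywords} Strict Positive Realness, Robust Synthesis, Multidimensional Systems, Polynomial Segment, Rational Approximation

\section{Introduction}

Strictly positive real (SPR) transfer functions certify passivity and guarantee the convergence of output-error adaptive algorithms. When the denominator is only known to lie in a family, one numerator has to serve every member. This robust SPR synthesis problem goes back to Dasgupta and Bhagwat \cite{DB87}. Anderson et al.\ \cite{ADK90} constructed solutions by approximating a function whose phase lies midway between the extreme phases of the family. That construction gives no a priori bound on the order, and the order has been a central concern ever since.

In one variable much is known. Yu and Wang \cite{YW02} showed that a stable segment of polynomials always has a common SPR numerator of the same degree; see also \cite{YWA04} and the new proof in \cite{Xio26}. Bianchini, Tesi and Vicino \cite{BTV01,Bia02} found solutions of a priori bounded order for ellipsoids of polynomials. Xu et al.\ \cite{Xu26} proved that stable monic interval families are guaranteed a numerator of the same degree exactly up to degree nine. The degrees in these existence theorems do not depend on how close the family is to instability.

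Positive real functions of several variables play the corresponding role for variable networks and multidimensional filters \cite{OK60,Bos82}. Segments are again the simplest uncertain families, which raises the following problem:

\textit{Suppose that all convex combinations of two polynomials $a$ and $b$ in $d$ variables are stable. How large must the order of $c$ be for $c/a$ and $c/b$ to be SPR? Can it be bounded by the degrees of $a$ and $b$ alone?}

We know of no earlier answer for $d\ge2$. We show that no such bound exists, even for rational $c$, once the degree $n$ in each variable may be as large as three. For $n\ge10$ we find the worst-case order up to absolute constants, in terms of $n$ and the stability margin $\eps\in(0,1]$:
\begin{center}
\begin{tabular}{l|cc}
 & polynomial $c$ & stable rational $c$\\ \hline
$d=1$ \cite{YW02} & at most $n$ & at most $n$\\
$d\ge2$, $n\ge10$ & $\Theta(n+1/\eps)$ & $\Theta\bigl(n\log^2(2+1/(n\eps))\bigr)$
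\end{tabular}
\end{center}
Thus the problem changes between one and two variables, and further variables cost at most a constant factor.

The upper bounds are explicit designs that follow the mid-phase idea of \cite{ADK90}. The main work lies in the lower bounds. We construct a segment for which $a/b$ has two local factorizations into positive real functions, and these fail to match around a closed loop. The mismatch forces every solution to imitate a square root over many scales. Newman's argument \cite{New64} from rational approximation then converts this into a bound on the order.

\section{Main Results}

We write $D_\rho^d$ for the open polydisk $\{|z_1|,\dots,|z_d|<\rho\}$, $\overline D^d$ for the closed unit polydisk, and $\partial(p)$ for the largest degree of a polynomial $p$ in a single variable. The letter $C$, whose value may change, and the constants in $O(\cdot)$ are absolute.

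\head{Definition 1} A polynomial is \emph{stable} if it has no zero in $\overline D^d$. A rational function is \emph{SPR} if it has a stable denominator and positive real part on $\overline D^d$. A \emph{common SPR numerator} of two stable polynomials $a,b$ is a function $c=p/q$, with $p,q$ real polynomials and $q$ stable, such that $c/a$ and $c/b$ are SPR. Its \emph{order} is $\max\{\partial(p),\partial(q)\}$.

\head{Definition 2} The segment $[a,b]$ has \emph{margin} $\eps$ if $\lambda b+(1-\lambda)a$ has no zero in $D^d_{1+\eps}$ for any $\lambda\in[0,1]$. Let $R_d(n,\eps)$ be the least $N$ such that every segment of real polynomials in $d$ variables with $\partial(a),\partial(b)\le n$ and margin $\eps$ has a common SPR numerator of order at most $N$. Define $P_d(n,\eps)$ in the same way with $c$ required to be a polynomial.

\head{Property 1} The segment has margin $\eps>0$ if and only if, on $D^d_{1+\eps}$, $b$ does not vanish and $f=a/b$ omits $(-\infty,0]$. In that case $h=\sqrt f$ is holomorphic with positive real part there, and the following hold.

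(i) If $c$ is a common SPR numerator, then $f=h_1h_2$, where $h_1=a/c$ and $h_2=c/b$ have positive real part on $\overline D^d$.

(ii) If $g$ is a real rational function with stable denominator and $|g-h|<\re h$ on $\overline D^d$, then $c=bg$ is a common SPR numerator.

\medskip
For (ii), note that $\re g>0$ and $|g/f-1/h|<\re h/|h|^2=\re(1/h)$. The rest is immediate.

\head{Theorem 1} There are absolute constants $C_0,c_0>0$ with the following properties for all $0<\eps\le1$.

(i) For all $d\ge1$ and $n\ge1$,
\[
P_d(n,\eps)\le n+\frac4\eps,\qquad R_d(n,\eps)\le C_0\,n\log^2\Bigl(2+\frac1{n\eps}\Bigr).
\]

(ii) For all $d\ge2$ and $n\ge10$,
\[
P_d(n,\eps)\ge c_0\Bigl(n+\frac1\eps\Bigr),\qquad R_d(n,\eps)\ge c_0\,n\log^2\Bigl(2+\frac1{n\eps}\Bigr).
\]

The obstruction is already present in low degree. We state the example in continuous time, where it is shortest.

\head{Theorem 2} Let $\Pi=\{\re s>0,\ \re t>0\}$ and
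\[
a=s^2t(1+2t)+s(1+t)^3+t(1+t),\qquad b=st(1+t).
\]
No convex combination of $a$ and $b$ vanishes in $\Pi$. Yet $a/b$ is not a product of two rational functions, real or complex, that are holomorphic with nonnegative real part in $\Pi$. Consequently $R_d(n,\eps)\to\infty$ as $\eps\to0$ whenever $d\ge2$ and $n\ge3$.

\medskip
We prove Theorem 1 through eight lemmas. The first two give the designs.

\head{Lemma 1} Let $H$ be holomorphic with positive real part on $D^d_\varrho$, $\varrho>1$. Let $S_j$ be its Taylor polynomial of total degree $j$, and put $V_{J,N}=(S_J+\dots+S_{J+N-1})/N$. Then
\[
|H-V_{J,N}|<\frac{4\varrho^{-J}}{N(\varrho-1)}\,\re H\qquad\text{on }\overline D^d .
\]

\head{Proof} Fix $z\in\overline D^d$. By the Herglotz theorem there are a real $\gamma$ and a positive measure $m$ on the circle $|x|=1/\varrho$ such that $H(uz)=i\gamma+\int\frac{1+ux}{1-ux}\,dm(x)$ for $|u|<\varrho$. Hence
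\[
H(z)-V_{J,N}(z)=\int\frac{2x^{J+1}(1-x^N)}{N(1-x)^2}\,dm,\qquad
\re H(z)=\int\frac{1-\varrho^{-2}}{|1-x|^2}\,dm .
\]
Compare the integrands and use $\varrho-1/\varrho>\varrho-1$. \eop

\head{Lemma 2} The bounds in Theorem 1(i) hold.

\head{Proof} Put $\rho=1+\eps$, $f=a/b$ and $h=\sqrt f$. Apply Lemma 1 to $h$ with $\varrho=\rho$, $J=0$ and $N=\lceil4/\eps\rceil$. By Property 1(ii), $bV_{0,N}$ is a common SPR numerator, and its degree is at most $n+4/\eps$. This also proves the second bound when $n\eps\ge1$.

Now let $\eta=n\eps<1$. Put $K=\lfloor12\log(1/\eta)\rfloor$ and $u_j=\rho-\eps e^{j/12}$ for $0\le j\le K$. Then $u_0=1$ and $1/(2n)\le\rho-u_K\le1/n$. Fix $z\in\overline D^d$ and write
\[
\varphi(u)=\log h(uz),\qquad \ell(u)=\cos\im\varphi(u)=\frac{\re h(uz)}{|h(uz)|},\qquad \ell=\ell(1).
\]
The Schwarz lemma on the disk with center $u\in[0,1]$ and radius $\rho-u$ gives
\[
|\ell'(u)|\le|\varphi'(u)|\le\frac{2\ell(u)}{\rho-u}.
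\]
Integrating, we get $\ell(u)\le\ell/\eta^2$ on $[u_K,1]$. Therefore $\psi_j=\varphi(u_{j-1})-\varphi(u_j)$ satisfies $|\psi_j|\le\frac16\min\{1,\ell/\eta^2\}$, and
\[
x_j:=\frac{f(u_{j-1}z)}{f(u_jz)}-1=e^{2\psi_j}-1,\qquad |x_j|\le\tfrac12\min\{1,\ell/\eta^2\}.
\]
Let $E_m$ be the Taylor polynomial of degree $m$ of $\sqrt{1+x}$. Its error is at most $|x|^{m+1}$ for $|x|\le\frac12$, so $|E_m(x_j)e^{-\psi_j}-1|\le2^{-m}\ell/\eta^2$.

Next apply Lemma 1 to $H(z)=h(u_Kz)$ with $\varrho=1+1/(2n)$, $J=2nm$ and $N=8n$. Since $\varrho^{2n}\ge2$, the polynomial $V=V_{J,N}$ satisfies
\[
|V/H-1|\le2^{-m}\ell(u_K)\le2^{-m}\ell/\eta^2 .
\]
Take the least $m$ with $2^m\ge2(K+1)/\eta^2$, and put $g=V\prod_{j=1}^KE_m(x_j)$. Because $h=H\prod_je^{\psi_j}$, we obtain $|g/h-1|\le e^{\ell/2}-1<\ell$, that is, $|g-h|<\re h$.

Each $x_j$ is a real rational function of $z$ of order at most $2n$, with the stable denominator $b(u_{j-1}z)a(u_jz)$. So $bg$ is a common SPR numerator of order at most $n(9+2m+2mK)$. Both $m$ and $K$ are $O(\log(2+1/\eta))$. \eop

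We turn to the lower bounds. For $z,w$ in the open unit disk, we use interchangeably the half-plane coordinates
\[
s=\frac{1+z}{1-z},\qquad t=\frac{1+w}{1-w}.
\]
Put $\chi_z=(2+3z-z^3)/4$, so that
\begin{equation}\label{chi}
\chi_z=\tfrac14(1+z)^2(2-z),\qquad 1-\chi_z=\tfrac14(1-z)^2(2+z).
\end{equation}
For $0<\theta\le\frac14$ define $\mu=1+\theta$, $M=1+\theta\chi_z\chi_w$ and
\[
A=\frac{s}{1+\theta\chi_w}+\frac1s+1-w^2,\qquad B=(1+\theta\chi_z)\,t+\frac1t+1-z^2,
\]
\begin{equation}\label{ab}
\begin{aligned}
a_\theta&=(1-z^2)(1-w^2)(1+\theta\chi_w)MA,\\
b_\theta&=(1-z^2)(1-w^2)(1+\theta\chi_w)B.
\end{aligned}
\end{equation}
These are real polynomials of degree at most $5$ in $z$ and $10$ in $w$. In Lemmas 3--8, $f$ denotes $a_\theta/b_\theta=MA/B$.

\head{Lemma 3} There is $\theta_0\in(0,\frac14]$ such that, for $0<\theta\le\theta_0$, no convex combination of $a_\theta$ and $b_\theta$ vanishes in $D_1^2$.

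\head{Proof} Write $y=\im z$ and $y'=\im w$. It suffices to prove that
\[
\begin{array}{ll}
\re(MA)>0\ \text{ and }\ \re B>0 &\text{ if }|y|\le|y'|,\\[2pt]
\re A>0\ \text{ and }\ \re(B/M)>0 &\text{ if }|y'|\le|y|.
\end{array}
\]
Indeed, $b_\theta$ is then nonzero, and at each point $f$ is a quotient of two numbers with positive real part.

From (\ref{chi}) we obtain the identities
\begin{equation}\label{id}
\begin{aligned}
MA&=s+\frac1s+1-w^2+\theta\bigl[(1-z^2)U_1+(1-w^2)U_2\bigr],\\
B/M&=t+\frac1t+1-z^2+\theta\bigl[(1-w^2)U_3+(1-z^2)U_4\bigr],
\end{aligned}
\end{equation}
where
\[
U_1=\frac{\chi_w}4\Bigl(2-z-\frac{2+z}{1+\theta\chi_w}\Bigr),\quad U_2=\chi_z\chi_w,\quad U_3=\frac{w\chi_z}{2M},\quad U_4=-\frac{\chi_z\chi_w}M .
\]
The $U_j$ are real at real points. They and their first derivatives are bounded on $\overline D^2$, uniformly in $\theta$. Hence $|\im U_j|\le C(|y|+|y'|)$. Put
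\[
\sigma_z=\re(1-z^2)=1-|z|^2+2y^2>0,
\]
and define $\sigma_w$ likewise. Since $|\im(1-z^2)|\le2|y|$ and $2y^2\le\sigma_z$, and similarly for $w$, each square bracket in (\ref{id}) has real part $O(\sigma_z+\sigma_w)$. Also $\im\chi_z=y(3\sigma_z-2y^2)/4$, so $|\im\chi_z|\le|y|\sigma_z$.

Suppose $|y|\le|y'|$. Then $2y^2\le\sigma_w$, and
\[
\re\Bigl(s+\frac1s+1-w^2\Bigr)\ge\frac{1-|z|^2}2+\sigma_w\ge\frac{\sigma_z+\sigma_w}2 .
\]
Thus $\re(MA)>0$ for small $\theta$. Moreover $|y\im t|\le2y'^2/|1-w|^2\le2$ and $\re(1+\theta\chi_z)>0$, so
\[
\re B\ge\sigma_z-\theta|\im\chi_z|\,|\im t|\ge(1-2\theta)\sigma_z>0 .
\]

Suppose $|y'|\le|y|$. The second identity in (\ref{id}) gives $\re(B/M)>0$ in the same way. Finally $|\im(1+\theta\chi_w)^{-1}|\le C\theta|y'|\sigma_w$ and $|y'\im s|\le2$, so $\re A\ge(1-C\theta)\sigma_w>0$ for small $\theta$. \eop

We next record the behavior of $f$ near the four \emph{sides} $s=\infty$, $t=\infty$, $s=0$ and $t=0$. To each side attach coordinates $(X,Y)$, a function $Q$ and a function $F$:
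\begin{center}
\begin{tabular}{c|cccc}
side & $s=\infty$ & $t=\infty$ & $s=0$ & $t=0$\\ \hline
$(X,Y)$ & $(s,t)$ & $(t,s)$ & $(1/s,t)$ & $(1/t,s)$\\
$Q(Y)$ & $\mu Y+1/Y$ & $Y/\mu+1/Y$ & $Y+1/Y$ & $Y+1/Y$\\
$F$ & $f$ & $1/f$ & $f$ & $1/f$
\end{tabular}
\end{center}
In each case, for $\re X>0$, $\re Y>0$ and $|X|\ge1$,
\begin{equation}\label{side}
F=\frac{X+O(1)}{Q(Y)+O\bigl(|X|^{-1}+|Y|\,|X|^{-2}\bigr)} .
\end{equation}
Here the numerator is $MA$ or $B/M$, estimated by (\ref{id}). The denominator is $B$ or $A$, estimated by (\ref{chi}) together with $1-z=2/(1+s)$, $1+z=2/(1+1/s)$ and the same formulas for $w$.

For $0<r<1$ put $f_r(z,w)=f(rz,rw)$ and $\kappa=(1-r)/(1+r)$. This dilation replaces each of the coordinates $X,Y$ by
\[
\tilde X=\frac{X+\kappa}{1+\kappa X},\qquad \tilde Y=\frac{Y+\kappa}{1+\kappa Y}.
\]
In Lemmas 4 and 5 we assume that $0<\theta\le\theta_0$ and
\begin{equation}\label{fac}
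f_r=h_1h_2,\qquad h_1,h_2\text{ holomorphic with positive real part on }D_1^2 .
\end{equation}
The factors need not be rational or real. Put $G=\log h_1-\log h_2$. Since both factors have argument in $(-\pi/2,\pi/2)$,
\begin{equation}\label{imG}
|\im G|\le\pi-|\arg f_r| .
\end{equation}
In particular $\im G$ is bounded, and the gradient estimate for harmonic functions gives
\begin{equation}\label{lip}
\Bigl|s\frac{\partial G}{\partial s}\Bigr|+\Bigl|t\frac{\partial G}{\partial t}\Bigr|\le C\qquad(s,t>0).
\end{equation}

\head{Lemma 4} Assume (\ref{fac}). Fix a side and a number $1\le\Lambda\le1/\kappa$. For $\re Y>0$, let $g(Y)$ be the value of $G$ on the curve $X=\Lambda/Q(Y)$. Then
\[
|g(\Lambda^{\pm1/2})-g(1)|\le C\Delta(\Lambda),\qquad\text{where }\Delta(\Lambda)=(\kappa\Lambda)^{1/2}+\Lambda^{-1/4}.
\]

\head{Proof} The curve lies in $D_1^2$ because $\re Q(Y)>0$. Consider a boundary point $Y=i\tau$ with $\tau\ne0$ and $Q=Q(i\tau)\ne0$. Put
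\[
T=|\tau|+\frac1{|\tau|},\qquad E=\frac{\kappa\Lambda}{|Q|}+\frac T\Lambda ,
\]
and note that $|Q|\le2T$ and $T\le C(1+|Q|)$.

Suppose first that $E$ is smaller than a suitable absolute constant. Then $T\le\Lambda$ and $\kappa T\le E$. Also $\kappa|X|\le E$ and $1/|X|\le2E$. It follows that $\tilde X=X(1+O(E))$ and $\tilde Y=Y(1+O(\kappa T))$. Consequently
\[
|Q(\tilde Y)-Q|\le C\kappa T^2\le C\kappa T(1+|Q|)\le CE|Q|,
\]
\[
\frac1{|\tilde X|}+\frac{|\tilde Y|}{|\tilde X|^2}\le C\Bigl(\frac{|Q|}\Lambda+\frac{T|Q|^2}{\Lambda^2}\Bigr)\le CE|Q| .
\]
By (\ref{side}) at $(\tilde X,\tilde Y)$, either $f_r$ or $1/f_r$ equals $\Lambda Q^{-2}(1+O(E))$. Since $Q$ is purely imaginary, $\Lambda Q^{-2}<0$, and so $\pi-|\arg f_r|\le CE$. Whether or not $E$ is small, we conclude that $\pi-|\arg f_r|\le C\sqrt E$.

The function $f_r$ is continuous on $\overline D^2$. By (\ref{imG}), the bounded harmonic function $\im g$ is therefore the Poisson integral of boundary values $v(\tau)$ with $|v|\le C\sqrt E$ almost everywhere. Hence
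\[
g(x)-g(1)=\frac i\pi\int_{-\infty}^{\infty}v(\tau)\Bigl(\frac1{x-i\tau}-\frac1{1-i\tau}\Bigr)d\tau\qquad(x>0).
\]
For $x=\Lambda^{\pm1/2}$, the kernel in parentheses has modulus at most $C|\tau|^{-1}\min\{1,\sqrt\Lambda/T\}$. Thus $|g(x)-g(1)|$ is at most
\[
C\int\Bigl(\frac{\kappa\Lambda}{|Q(i\tau)|}\Bigr)^{1/2}\frac{d\tau}{|\tau|}
+C\int\Bigl(\frac T\Lambda\Bigr)^{1/2}\min\Bigl\{1,\frac{\sqrt\Lambda}T\Bigr\}\frac{d\tau}{|\tau|}.
\]
The function $Q$ has simple zeros, and poles at $0$ and $\infty$, so the first integral is $O((\kappa\Lambda)^{1/2})$. Splitting the second at $T=\sqrt\Lambda$ shows that it is $O(\Lambda^{-1/4})$. \eop

So $G$ is nearly constant along each of these curves. The key point is that the curves of the four sides join into a spiral instead of a closed loop.

\head{Lemma 5} Assume (\ref{fac}) and $\kappa\le\theta^{12}$. There is a complex number $\gamma\ne0$ such that, on the line $w=0$ (that is, $t=1$),
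\[
h_2=\gamma\sqrt s\,\bigl(1+O(\theta)\bigr)\qquad\text{for }\theta^{-8}\le s\le\theta^4/\kappa .
\]

\head{Proof} Let $\mu^2\le\Lambda\le1/\kappa$. Put $\Lambda'=\Lambda/\mu^2$ and $p=\sqrt{\Lambda'}$. The table lists five curves of Lemma 4 and two points $(s,t)$ for each.
\begin{center}
\begin{tabular}{c|c|cc}
side & parameter & from & to\\ \hline
$s=\infty$ & $\Lambda$ & $(\Lambda/(\mu+1),\,1)$ & $(p,\,\mu p)$\\
$t=\infty$ & $\Lambda'$ & $(p,\,\mu p)$ & $(1/p,\,p)$\\
$s=0$ & $\Lambda'$ & $(1/p,\,p)$ & $(1/p,\,1/p)$\\
$t=0$ & $\Lambda'$ & $(1/p,\,1/p)$ & $(p,\,1/p)$\\
$s=\infty$ & $\Lambda'$ & $(p,\,1/p)$ & $(\Lambda'/(\mu+1),\,1)$
\end{tabular}
\end{center}
At each listed point, $Y$ is $1$ or the parameter to the power $\pm\frac12$, and $X$ agrees with its value on the curve up to a factor $1+O(1/\Lambda)$. By Lemma 4 and (\ref{lip}), $G$ changes by $O(\Delta(\Lambda))$ in each row. Writing $\Gamma(s)$ for the value of $G$ at $(s,1)$ and taking $\Lambda=(\mu+1)s$, we obtain
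\[
|\Gamma(s)-\Gamma(s/\mu^2)|\le C\bigl((\kappa s)^{1/2}+s^{-1/4}\bigr)\qquad(\theta^{-8}\le s\le\theta^4/\kappa).
\]
Iterate this until $s$ lies in $[\theta^{-8},\mu^2\theta^{-8})$. The errors form two geometric series with ratios $\mu^{-1}$ and $\mu^{1/2}$, and every term is $O(\theta^2)$. Their sum is $O(\theta)$. One more use of (\ref{lip}) gives $\Gamma(s)=\Gamma(\theta^{-8})+O(\theta)$.

In the same range (\ref{side}) gives $f_r=s(1+O(\theta))/(\mu+1)$ on $t=1$. The lemma follows from $h_2=\sqrt{f_r}\,e^{-G/2}$. \eop

\head{Lemma 6} There is an absolute $\delta>0$ such that $P_2(10,\eps)\ge\delta/\eps$ for all sufficiently small $\eps$.

\head{Proof} Fix an absolute $\theta\le\theta_0$ for which the term $O(\theta)$ in Lemma 5 has modulus at most $\frac12$. Put $r=1/(1+\eps)$, so that $\kappa\le\eps/2$. By Lemma 3, the segment joining $a_\theta(rz,rw)$ and $b_\theta(rz,rw)$ has margin $\eps$. Suppose it has a polynomial common SPR numerator $c$ of degree at most $N=\lfloor\delta/\eps\rfloor$. Apply Lemma 5 to the factorization in Property 1(i), and scale $c$ so that $|\gamma|=1$. Put $g(z)=c(z,0)$ and $H(z)=g(z)/b_\theta(rz,0)$, the restriction of $h_2$ to $w=0$. Since
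\[
b_\theta(z,0)=(1+\theta/2)(1-z^2)(3+\theta\chi_z-z^2),
\]
Lemma 5 yields an absolute $C_1\ge1$ such that
\begin{equation}\label{root}
C_1^{-1}\sqrt x\le|g(1-x)|\le C_1\sqrt x\qquad\text{for }x_0:=\eps\theta^{-4}\le x\le\theta^8 .
\end{equation}
Put $K=(C_1^2+C_1)^2$. As $Nx_0\le\delta\theta^{-4}$, we may take $\delta$ so small that $Kx_0\le1/(2N)$. We then take $\eps$ so small that $N\ge\theta^{-8}$.

Let $\varrho=1-1/N$ and $z_1=1-2/N$. Lemma 5 gives $|H(\varrho)|\le C\sqrt N$. Because $\re H>0$, the Schwarz--Pick inequality gives
\[
|H(z)|\le CN^2|1-\varrho z|^2\,|H(\varrho)|\qquad(|z|=\varrho).
\]
On this circle $|z-z_1|\ge1/N$, so $|1-\varrho z|$ and $|1-rz|$ are at most $4|z-z_1|$. Hence $|g(z)|\le CN^{5/2}|z-z_1|^3$ there.

Apply the maximum principle to $g(z)z^{-N}(z-z_1)^{-3}$ on $|z|\ge\varrho$, including $\infty$. It gives $|g|\le CN^{-1/2}$ on the disk $|z-1|\le1/N$. By Cauchy's estimate, $|g'|\le C\sqrt N$ on $|z-1|\le1/(2N)$. With (\ref{root}) we obtain
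\[
\sqrt{x_0}\le|g(1-Kx_0)-g(1-x_0)|\le CKx_0\sqrt N .
\]
Thus $(CK)^{-2}\le Nx_0\le\delta\theta^{-4}$, which is false for small $\delta$. \eop

The next lemma and its proof are essentially Newman's \cite{New64}.

\head{Lemma 7} Let $p,q$ be complex polynomials of degree at most $m$. If $|p(v)/(q(v)\sqrt v)-1|\le\delta<1$ for $0<\alpha\le v\le\beta$, then
\[
(2m+1)\pi^2\ge\log(\beta/\alpha)\log(1/\delta).
\]

\head{Proof} The polynomial $g(u)=p(u^2)+uq(u^2)$ has at most $2m+1$ roots, and $|g(-u)/g(u)|\le\delta$ on $[\sqrt\alpha,\sqrt\beta]$. For each root $\zeta$ and $u>0$ we have $|u+\zeta|/|u-\zeta|\ge\bigl|u-|\zeta|\bigr|/(u+|\zeta|)$. Integrate $\log|g(-u)/g(u)|$ against $du/u$ over the interval, and use $\int_0^\infty\log\bigl|\frac{u+1}{u-1}\bigr|\frac{du}u=\frac{\pi^2}2$. \eop

To gain the factor $n$, we place about $n/5$ copies of the obstruction around the unit circle.

\head{Lemma 8} There is an absolute $\delta>0$ such that $R_2(n,\eps)\ge\delta n\log^2(1/(n\eps))$ whenever $n\ge10$ and $n\eps\le\delta$.

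\head{Proof} Put
\[
k=\lfloor n/5\rfloor,\quad \nu=1-2\sqrt{k\eps},\quad r=\nu^2,\quad \kappa=\frac{1-r}{1+r},\quad \theta=\kappa^{1/24}.
\]
Then $\kappa\le C\sqrt{n\eps}$, so $\kappa$ and $\theta$ are as small as we wish. With $\Phi(z)=(z^k-\nu)/(1-\nu z^k)$, define
\[
a=(1-\nu z^k)^5a_\theta(\nu\Phi(z),rw),\qquad b=(1-\nu z^k)^5b_\theta(\nu\Phi(z),rw).
\]
These are real polynomials of degree at most $n$ in each variable. Let $\xi=(1+\nu^2)/(2\nu)$. If $|z|^k<\xi$, then $1-\nu z^k\ne0$ and $|\nu\Phi(z)|<1$. Moreover $(1+\eps)^k\le1+2k\eps\le\xi\le1/r$. By Lemma 3, $[a,b]$ has margin $\eps$.

Let $c$ be a common SPR numerator of order $N$, and put $H(z)=c(z,0)/b(z,0)$. This function has positive real part on the closed unit disk. It has at most $2N+n$ finite zeros and poles $\zeta$, counted with multiplicity, and all satisfy $|\zeta|>1$.

Put $z_0=\xi^{-1/k}<1$. For each $k$-th root of unity $\omega$, introduce the coordinate $v$ by $z=\omega z_0(1-v/k)$. Let $v_\zeta$ be the coordinate of $\zeta$, and put
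\[
W_\omega=\sum_\zeta\min\{1,|v_\zeta|^{-2}\}.
\]
We have $|v_\zeta|=k|\zeta/z_0-\omega|\ge k\bigl|\zeta/|\zeta|-\omega\bigr|$, so each $\zeta$ contributes $O(1)$ to $\sum_\omega W_\omega$. We may therefore fix $\omega$ such that $W=W_\omega$ satisfies
\begin{equation}\label{W}
W\le C(2N+n)/k .
\end{equation}
We claim that $W\ge C^{-1}\log^2(1/\kappa)$. For small $\kappa$, the claim and (\ref{W}) prove the lemma. In proving the claim we may assume $W\le\log^2(1/\kappa)$.

The map $s\mapsto z(s)=\omega z_0(1+\kappa/s)^{-1/k}$ sends the right half-plane holomorphically into the unit disk, and direct substitution gives
\[
\nu\Phi(z(s))=r\,\frac{s-1}{s+1}.
\]
Composing $a/c$ and $c/b$ with this map thus gives a factorization (\ref{fac}). For $s\ge1$, the point $z(s)$ has coordinate $v=(\kappa/s)(1+O(\kappa))$. Lemma 5 applies for $\kappa^{-1/3}\le s\le\kappa^{-5/6}$. Regarding $H$ as a function of $v$, we find $\gamma'\ne0$ such that
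\begin{equation}\label{Hv}
H=\gamma'v^{-1/2}(1+O(\theta))\quad\text{on some }[\alpha,\beta]\subset(0,\kappa]\text{ with }\beta/\alpha\ge\tfrac12\kappa^{-1/2}.
\end{equation}

Write $H=H_0H_1$, where $H_0$ is the product of the factors $(v-v_\zeta)^{\pm1}$ of $H$ with $|v_\zeta|\le2$. There are at most $4W$ such factors. Put
\[
\phi(v)=\frac{H_1'(v)}{H_1(v)}=\sum_{|v_\zeta|>2}\frac{\pm1}{v-v_\zeta}.
\]
For $0\le v\le\frac12$ we have $|\phi(v)-\phi(\frac12)|\le W$. The disk $|v-\frac12|<\frac12$ lies inside $|z|<1$, where $\re H>0$. Hence, at $v=\frac12$, we have $|H'/H|\le4$ and $|H_0'/H_0|\le8W$. It follows that $|\phi|\le4+9W$ on $[0,\frac12]$. On $[0,\kappa]$ this gives
\[
H_1(v)/H_1(0)=1+O\bigl(\kappa\log^2(1/\kappa)\bigr)=1+O(\theta).
\]
By (\ref{Hv}), a constant multiple of $1/H_0$ equals $\sqrt v\,(1+O(\theta))$ on $[\alpha,\beta]$. Lemma 7 now gives
\[
(8W+1)\pi^2\ge\log\bigl(\tfrac12\kappa^{-1/2}\bigr)\log\bigl(C^{-1}\kappa^{-1/24}\bigr),
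\]
which proves the claim. \eop

\head{Proof of Theorem 1} Part (i) is Lemma 2. For part (ii) it suffices to treat $d=2$, since further variables can be set to zero in $c$.

Take $a=b=(2+z_1)^n$, which has margin $1$, and let $c=p/q$ be a common SPR numerator of order $N$. Restrict to $z_2=0$. Both $p$ and $q$ are stable, so on the unit disk their arguments differ from the values at $0$ by at most $N\pi/2$. The argument of $a$ reaches $n\pi/6$. Hence $N\pi+\pi/2\ge n\pi/6$, and
\[
P_2(n,\eps)\ge R_2(n,\eps)\ge n/10\qquad(n\ge10,\ 0<\eps\le1).
\]
Combining this with Lemma 6 for small $\eps$, and with Lemma 8 for small $n\eps$, gives both lower bounds. \eop

\head{Proof of Theorem 2} With $\varphi(t)=(1+2t)/(1+t)$, we have
\[
f:=\frac ab=s\varphi(t)+\frac1s+t+\frac1t+2 .
\]
For $\lambda\ge0$, write $f+\lambda=s(u^2+\beta u+\varphi)$, where $u=1/s$ and $\beta=2+\lambda+t+1/t$. By the complex Routh--Hurwitz criterion, this quadratic has both roots in $\re u<0$ if $\re\beta>0$ and
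\[
(\re\beta)^2\re\varphi+\re\beta\,\im\beta\,\im\varphi-(\im\varphi)^2>0 .
\]
These conditions hold for $\re t>0$, because $\re\beta>2$, $\re\varphi>1$, $|\im\varphi|\le\frac12$ and $|\im\beta\,\im\varphi|\le\bigl||t|^2-1\bigr|/|1+t|^2\le1$. Since $b\ne0$ in $\Pi$, the first assertion follows.

Suppose $f=h_1h_2$, with $h_1,h_2$ rational, and holomorphic with nonnegative real part in $\Pi$. By the Herglotz representation, $\alpha_j=\lim_{s\to+\infty}h_j(s,t)/s$ exists and is nonnegative, and $\re h_j\ge\alpha_js$ for $s>0$. The Schwarz--Pick inequality gives $|h_j(s,t)|\le s|h_j(1,t)|$ for $s\ge1$. So $\alpha_j$ is holomorphic in $t$ by Montel's theorem, and being real it is constant. Define constants $\beta_j,\gamma_j,\delta_j\ge0$ in the same way, with $1/s$, $t$, $1/t$ in place of $s$. Then
\[
\re h_j\ge\max\{\alpha_js,\ \beta_j/s,\ \gamma_jt,\ \delta_j/t\}\qquad(s,t>0).
\]

The function $f(s,1)$ has a pole at $\infty$ and the factors are rational, so $\alpha_1+\alpha_2>0$. The same holds for the other three pairs. Say $\alpha_1>0$. For all choices of sign, $f(x^{\pm1},x^{\pm1})=O(x)$ as $x\to\infty$. This forces $\gamma_2=\delta_2=0$, hence $\gamma_1,\delta_1>0$, hence $\beta_2=0$ and $\beta_1>0$.

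For $s,t>0$ and $x\ge1$, Schwarz--Pick also gives $|h_1(xs,xt)|\le x|h_1(s,t)|$. Let $H$ be the quotient of the highest homogeneous parts of the numerator and denominator of $h_1$. The last two bounds on $h_1$ show that $H$ is homogeneous of degree one, and that for generic $s,t>0$,
\begin{equation}\label{top}
\max\{\alpha_1s,\gamma_1t\}\le\re H(s,t)\le|H(s,t)|\le|h_1(s,t)| .
\end{equation}
At generic points of $\Pi$, $h_2(xs,xt)$ tends to $(2s+t)/H(s,t)$ as $x\to\infty$. This limit is a rational function of $s/t$. It has nonnegative real part on a dense subset of the plane, so it is constant. Thus $H=\gamma(2s+t)$ for some $\gamma$. Letting $s\to\infty$ or $t\to\infty$ in (\ref{top}) gives $2\gamma=\alpha_1$ and $\gamma=\gamma_1$. Therefore $\alpha_1=2\gamma_1$.

If we replace $s$ by $1/s$, or $t$ by $1/t$, or both, the leading part of $f$ is $s+t$ instead of $2s+t$. The same argument then gives $\beta_1=\gamma_1$, $\alpha_1=\delta_1$ and $\beta_1=\delta_1$. So $\alpha_1=\gamma_1$, a contradiction.

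Finally, pass to the variables $z,w$ and multiply $a$ and $b$ by $(1-z)^2(1-w)^3$. The resulting polynomials have degree at most three in each variable, and their dilations by $1/(1+\eps)$ form a segment with margin $\eps$. Suppose these segments had common SPR numerators $p_\eps/q_\eps$ of bounded order along a sequence $\eps\to0$. Scale $p_\eps$ and $q_\eps$ to have norm one and pass to limits $p$ and $q$. By Hurwitz's theorem neither limit vanishes in $D_1^2$. Then $a/b=(aq/p)\cdot(p/(qb))$ is a factorization of the kind just excluded. \eop

\head{Remark 1} The growth in Theorem 1 is caused by the requirement that $c$ be stable. On the unit torus put $\mathcal X=\re(a\bar b)$ and $\mathcal Y=\im(a\bar b)$. For a stable segment the set $\{\mathcal Y=0,\ \mathcal X\le0\}$ is empty. The Positivstellensatz with uniform degree bounds \cite{LPR20} then gives real-valued trigonometric polynomials $\sigma\ge0$ and $\tau$, of degree bounded in terms of $n$ and $d$, with $\sigma\mathcal X-\tau\mathcal Y\ge1$. For small $\delta>0$, the noncausal multiplier $c=b(\sigma+\delta-i\tau)$ makes $\re(c/a)$ and $\re(c/b)$ positive on the torus.

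\head{Remark 2} Two real-rooted polynomials of the same degree with positive leading coefficients have a common interlacing if all their convex combinations are real-rooted \cite{Fel80,CS07}. Theorem 2 shows that this fails in three variables, even for rational interlacers. Write $a(-ix_1,-ix_2)=a'+ia''$ with real polynomials $a',a''$. Put $\mathcal A=a'+x_3a''$, and form $\mathcal B$ from $b$ likewise. By the multivariate Hermite--Biehler theorem \cite[Section 2]{Wag11}, no convex combination of $\mathcal A$ and $\mathcal B$ vanishes on the product of three upper half-planes. Suppose $\mathcal C$ were a nonzero rational function such that $\mathcal A/\mathcal C$ and $\mathcal B/\mathcal C$ are holomorphic with nonnegative imaginary part there. Setting $x_3=i$ in $-i\mathcal A/\mathcal C$ and $i\mathcal C/\mathcal B$ would contradict Theorem 2.

\section{Conclusions}

For segments in two or more variables with degree at most $n\ge10$ in each variable and margin $\eps\in(0,1]$, the worst-case order of a common SPR numerator is $\Theta(n+1/\eps)$ among polynomials and $\Theta(n\log^2(2+1/(n\eps)))$ among stable rational functions. The constants do not depend on the number of variables, and explicit designs attain both orders. The margin-independent theorem of Yu and Wang is therefore special to one variable. For $3\le n\le9$ we have shown that the order is unbounded but have not determined its rate, and the cases $n\le2$ remain open.

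\end{document}
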